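\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{The Price of Entrapment in Random-Walk Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted random-walk SGD visits each node in proportion to its smoothness constant. Its Metropolis--Hastings walk can be entrapped for about $M=L_{\max}/L_{\min}$ steps, and existing guarantees pay for this through the spectral gap of the entrapped walk. We determine how much entrapment actually raises the stationary error. On expanders with $\bar L\le 2L_{\min}$, at step size $1/\bar L$, the worst-case factor is a constant for quadratic losses. For general strongly convex losses it is $\Theta(\log M)$ if the trapping nodes are isolated and $\Theta(M)$ if they may form clusters. The upper bounds come from one theorem, valid on every network and for every step size up to $1/\bar L$. It also shows that the factor is at most of the order of the asymmetry of the losses about the optimum. For quadratic losses this gives the additive complexity of centralized weighted SGD, with no error gap and with the spectral gap of the \emph{unweighted} walk. For general losses, slowing the walk down further lowers the worst-case factor from $M$ to $\log M$.
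\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, Markov SGD, weighted sampling, entrapment, lower bounds
\end{IEEEkeywords}

\section{INTRODUCTION}
\IEEEPARstart{I}{n} random-walk learning, one model travels over a network of $n$ nodes, and each node it reaches applies a gradient step of its own loss $f_v$. The aim is to minimize $f=\frac1n\sum_v f_v$. If $f_v$ is $L_v$-smooth, visiting nodes in proportion to $L_v$ allows the step size $1/\bar L$ in place of $1/L_{\max}$, where $\bar L$ is the mean of the $L_v$ \cite{needell,ayache}.

Liu, Dwyer and El Rouayheb \cite{liu26,liu24} observed that the Metropolis--Hastings walk with these frequencies can be \emph{entrapped} at heavy nodes, those with large $L_v$. Its spectral gap can be $M=L_{\max}/L_{\min}$ times smaller than that of the unweighted walk, and their error bound grows by the same factor. They free the walk with random jumps and accept a biased limit in return.

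A slow walk need not mean slow learning, however. A node that holds the model $M$ times longer also takes steps that are $M$ times shorter. We therefore ask: \emph{by how much does entrapment raise the error of the model?} On expanders with $\bar L\le2L_{\min}$ and step size $1/\bar L$, the worst case has three regimes.
\begin{enumerate}
\item \textbf{Quadratic losses.} The error grows by at most a constant factor, wherever the heavy nodes are.
\item \textbf{General losses, isolated heavy nodes.} The factor is $\Theta(\log M)$.
\item \textbf{General losses, clustered heavy nodes.} The factor is $\Theta(M)$.
\end{enumerate}
Standing still in a trap thus costs at most a logarithm. The large loss requires the walk to move inside the trap.

\subsection{Previous Work}
\textbf{Random-walk learning.} Early guarantees for SGD along a Markov chain assume bounded gradients \cite{johansson,duchi}. The closest general result is due to Even \cite[Thm.~3, Cor.~1]{even}. He allows all step sizes below $1/L$ and bounds the local gradients, by $\sigma_{\max}$, only at the optimum. His noise term is $\tilde O(L\tau_{\rm mix}\sigma_{\max}^2/(\mu^3T))$, and he notes that his technique loses a condition number. Linear dependence on the mixing time $\tau_{\rm mix}$ is known under noise conditions imposed at every point \cite{beznosikov,sarkar}. The stationary law of constant-step SGD has been described precisely for small steps \cite{huo23,huo24} and for additive noise \cite{seo}. For example, \cite{huo24} requires $\gamma\tau_{\rm mix}\lesssim\mu/L^2$. Our question concerns the opposite regime, in which the model can move far before the walk mixes.

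\textbf{Weighted sampling.} With independent samples, Needell, Srebro and Ward \cite{needell} reach squared error $\epsilon$ in
\begin{equation}\label{eq:needell}
\tilde O\Big(\frac{\bar L}{\mu}+\frac{\bar L}{L_{\min}}\cdot\frac{\sigma_*^2}{\mu^2\epsilon}\Big)
\end{equation}
steps, where $\sigma_*^2$ is the mean squared local gradient at the optimum. Ayache and El Rouayheb \cite{ayache} brought this sampling rule to networks. For strongly convex losses, the bound in \cite[Cor.~2]{liu26} is the \emph{product} of the two terms in \eqref{eq:needell}, divided by the gap of the entrapped walk.

\textbf{Techniques.} Our upper bound starts from stationary moment equations, as in \cite{huo23}. It uses the Dirichlet-form duality of \cite{kv} and the comparison method of \cite{dsc}. Our lower bounds use a moving comparator, as in dynamic regret analysis \cite{zinkevich}. One of them rotates a vector through orthogonal directions by projections onto cones, an idea that appears in Hundal's counterexample \cite{hundal}.

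\subsection{Contributions}
\begin{itemize}
\item \textbf{An error bound for all step sizes.} Theorem~\ref{thm:upper} bounds the effect of entrapment by the smallest of three quantities. Two of them do not involve the gap of the entrapped walk.
\item \textbf{Additive complexity.} For quadratic losses, Corollary~\ref{cor:complexity} recovers \eqref{eq:needell} with only the second term divided by a spectral gap, that of the unweighted walk. For general losses it removes the condition number from the $1/\epsilon$ term of \cite{liu26}, and of \cite{even} for the walks considered here.
\item \textbf{Matching lower bounds.} Theorems~\ref{thm:isolated} and~\ref{thm:cluster} show that each of the three quantities is attained up to constants.
\item \textbf{An unbiased remedy.} Rejecting more moves can lower the error by a factor of order $M/\log M$ (Corollary~\ref{cor:slow}).
\end{itemize}

\subsection{Organization}
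Section~II gives the setting, and Section~III defines the price of entrapment. Section~IV states the results. Section~V constructs the worst-case instances, and Section~VI contains the proofs.

\section{Problem Setting}
\subsection{Network and Assumptions}
The network $G=(V,E)$ is connected and has $n\ge2$ nodes. Every node has a self-loop, counted once in $\deg(v)$. As in \cite{even,liu26}, we assume the following.

\textit{Assumption 1.} Each $f_v:\R^d\to\R$ has an $L_v$-Lipschitz gradient.

\textit{Assumption 2.} Each $f_v$ is $\mu$-strongly convex, with $\mu>0$.

Let $x^*$ minimize $f$, and put
\[
\sigma_*^2=\frac1n\sum_v\|\nabla f_v(x^*)\|^2,\qquad M=\frac{L_{\max}}{L_{\min}},\qquad \rho=\frac{\bar L}{L_{\min}}.
\]
The heterogeneous regime of \cite{liu26} has $\rho=O(1)$ and $M$ large.

\subsection{Weighted Random-Walk SGD}
Let $\pi(v)=L_v/(n\bar L)$ and $w(v)=\bar L/L_v$. Along a Markov chain $(v_t)$ with transition matrix $P$, the model is updated by
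\begin{equation}\label{eq:sgd}
x^{t+1}=x^t-\gamma\,w(v_t)\nabla f_{v_t}(x^t),\qquad 0<\gamma\le1/\bar L .
\end{equation}
For distinct neighbors $u,v$, define
\begin{gather*}
P_U(v,u)=\min\Big\{\frac1{\deg(v)},\frac1{\deg(u)}\Big\},\qquad
P_{IS}(v,u)=\min\Big\{\frac1{\deg(v)},\frac{L_u}{L_v\deg(u)}\Big\},\\
P_{\rm slow}(v,u)=\frac{L_{\min}}{L_v}P_U(v,u),
\end{gather*}
with the remaining mass on the diagonal. The first two are the Metropolis--Hastings walks for the uniform distribution and for $\pi$. The third is $P_U$ with longer holding times, as in Bouchaud's trap model \cite{bouchaud}.

We call $P$ \emph{admissible} if it is reversible with respect to $\pi$ and $P(v,u)\ge P_{\rm slow}(v,u)$ for all $u\ne v$. Both $P_{IS}$ and $P_{\rm slow}$ are admissible. We write $\eta_P$, $\eta_U$ and $\eta_{IS}$ for the spectral gaps $1-\lambda_2$ of $P$, $P_U$ and $P_{IS}$.

\subsection{The Noise Floor}
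The update at node $v$ is a contraction with constant $1-\gamma\mu w(v)$. Hence, along the stationary two-sided chain, \eqref{eq:sgd} has a unique bounded solution $(x^t)_{t\in\mathbb Z}$. It is stationary, and $x^t$ is a function of $(v_s)_{s<t}$. The \emph{noise floor} is
\[
\Err=\frac1n\sum_v\E\big[\|x^0-x^*\|^2\,\big|\,v_0=v\big]=\E\big[w(v_0)\|x^0-x^*\|^2\big].
\]
This is the error of the model seen by a node, averaged over the nodes. Corollary~\ref{cor:complexity} gives a local stopping rule that attains it up to a constant. Since $w\le\rho$, our lower bounds on $\Err$ also apply to the unweighted stationary error.

\section{The Price of Entrapment}
We first need a baseline without entrapment. Let all $L_v$ be equal and let $f_v(x)=\frac\mu2x^2+\psi(v)x$, where $\psi$ is an eigenvector of $P_U$ with eigenvalue $\lambda=1-\eta_U$. With $a=1-\gamma\mu$, summing the covariances gives
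\[
\Err=\frac{\gamma^2\sigma_*^2(1+a\lambda)}{(1-a^2)(1-a\lambda)}\ \ge\ \frac{\gamma\sigma_*^2}{4\mu\eta_U}\qquad\text{if }\gamma\mu\le\eta_U\le1 .
\]
So a floor of this order is already caused by the network.

\begin{definition}
For $\sigma_*>0$, the amplification of an instance is $\displaystyle \cA=\Err\Big/\frac{\gamma\sigma_*^2}{\mu\eta_U}$.
\end{definition}

The noise term of \cite[Thm.~2]{liu26} corresponds to an amplification of $\rho\,(\bar L/\mu)\,(\eta_U/\eta_{IS})$. Our bound uses two other parameters, one for the losses and one for the traps.

\begin{definition}
Let $B_v(z)=f_v(x^*+z)-f_v(x^*)-\ip{\nabla f_v(x^*),z}$. The asymmetry $\alpha$ is the least number $\alpha\ge1$ such that $B_v(-z/\alpha)\le B_v(z)$ for all $v$ and $z$.
\end{definition}

This is the largest Minkowski asymmetry \cite{grunbaum}, about the origin, of the level sets of the $B_v$. Always $\alpha\le\sqrt{L_{\max}/\mu}$. Quadratic losses have $\alpha=1$, whatever their condition number.

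\begin{definition}
Let $q_v=1-P(v,v)$. The trap mobility is $\beta=\max\{1,\ \max_v q_vL_v/L_{\min}\}$.
\end{definition}

We have $1\le\beta\le M$. For $P_{IS}$ on a regular graph, $q_vL_v=\frac1{\deg(v)}\sum_{u\sim v,\,u\ne v}\min\{L_u,L_v\}$. So for $\ell\ge L_{\min}$, if the nodes with $L_v>\ell$ are pairwise nonadjacent, then $\beta\le\ell/L_{\min}$. By \emph{isolated} heavy nodes we mean $\beta=O(1)$. A cluster of heavy nodes can give $\beta\asymp M$. For $P_{\rm slow}$, always $\beta=1$.

\section{Main Results}
\subsection{When Entrapment Is Harmless}
\begin{thm}\label{thm:upper}
Under Assumptions 1 and 2, for every admissible $P$ and every $\gamma\le1/\bar L$,
\begin{equation}\label{eq:main}
\Err\le\frac{4\rho\,\gamma\sigma_*^2}{\mu\,\eta_U}\,
\min\Big\{\,2+\alpha,\quad 4+\frac{16\beta\log(eM)}{\eta_U},\quad 1+\frac{\gamma\bar L}{\eta_P}\,\Big\}.
\end{equation}
\end{thm}

To obtain a finite-time guarantee, draw $v_0$ uniformly and let the model carry a counter. At each time $t\ge1$, the current node increments the counter with probability $L_{\min}/L_{v_t}$. The output is $x^\tau$, where $\tau$ is the time at which the counter reaches $K$.

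\begin{coro}\label{cor:complexity}
In the setting of Theorem~\ref{thm:upper}, the expected number of iterations is $T=\E\tau=\rho K$. For every initial model $x^0$,
\begin{equation}\label{eq:finite}
\E\|x^\tau-x^*\|^2\le6e^{-\gamma\mu T/2}\|x^0-x^*\|^2+15\,\Err .
\end{equation}
Let $T_0=\rho\sigma_*^2/(\eta_U\mu^2\epsilon)$. For a suitable $\gamma$, the error is at most $\epsilon$ with
\[
T=O\bigg(\Big[\frac{\bar L}\mu+\min\Big\{\alpha T_0,\ \frac{\beta\log(eM)}{\eta_U}T_0,\ T_0+\sqrt{\frac{\bar L\,T_0}{\mu\,\eta_P}}\Big\}\Big]\log\Big(2+\frac{\|x^0-x^*\|^2}{\epsilon}\Big)\bigg).
\]
\end{coro}

For quadratic losses this is $\tilde O(\bar L/\mu+T_0)$, with no dependence on $L_{\max}$ or $\eta_{IS}$. The factor $\rho$ can be removed by the partially biased sampling of \cite{needell}. Indeed, $L_v+\bar L$ is also a valid smoothness constant, and using it doubles $\bar L$ and gives $\rho\le2$. The resulting walk is the MixedRW of \cite{liu26} with mixing weight $1/2$.

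\subsection{When Entrapment Hurts}
Below, $c_0,C_0>0$ are absolute constants and the walk is $P_{IS}$. All instances satisfy Assumptions 1 and 2, with $L_v\in\{1,M\}$ and $\rho\le2$.

\begin{thm}[One heavy node]\label{thm:isolated}
For every integer $M\ge C_0$, there are losses on $\R^2$, on the complete graph with a single heavy node, such that $\eta_U=\beta=1$ and the step size $\gamma=1/\bar L$ gives
\[
\cA\ge c_0\log M .
\]
\end{thm}

\begin{thm}[Clustered heavy nodes]\label{thm:cluster}
Let $M\ge2$, $\eta\in(0,\frac12]$ and $\theta\in(0,1]$ satisfy $\theta M/\eta\ge C_0$. There are a regular graph and losses with
\[
\frac\eta{14}\le\eta_U\le2\eta,\qquad\frac\eta{14M}\le\eta_{IS}\le\frac{2\eta}M,\qquad\alpha\le\frac{\theta M}\eta,
\]
such that the step size $\gamma=\theta/\bar L$ gives
\[
\cA\ge c_0\,\theta M/\eta .
\]
\end{thm}

Theorem~\ref{thm:isolated} matches the second entry of the minimum in \eqref{eq:main}. Theorem~\ref{thm:cluster} matches the first and third entries simultaneously. Since $\eta_{IS}\ge\eta_U/M$ by Lemma~\ref{lem:dual}, taking $\theta=1$ and $\eta=\frac12$ completes the three regimes of the introduction.

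\subsection{Further Discussion}
Applying Theorem~\ref{thm:upper} with $\beta=1$ gives the following remedy for clusters.

\begin{coro}\label{cor:slow}
The walk $P_{\rm slow}$ has $\cA=O(\rho\log(eM)/\eta_U)$ on every instance. On the instances of Theorem~\ref{thm:cluster} with $\theta=1$ and $\eta=\frac12$, its noise floor is smaller than that of $P_{IS}$ by a factor $\Omega(M/\log M)$.
\end{coro}

The two walks have the same stationary distribution, and $P_{IS}$ dominates $P_{\rm slow}$ in the order of Peskun \cite{peskun}. So $P_{IS}$ is at least as good in spectral gap and in the asymptotic variance of every ergodic average. These criteria can therefore rank walks for SGD wrongly, by an unbounded factor.

\begin{remark}[The stopping rule]
The first term of \eqref{eq:finite} can fail at deterministic times. Take the network of Theorem~\ref{thm:isolated}, the losses $f_v(x)=\frac\mu2x^2$ with $\mu\le1$, and $v_0\sim\pi$. For $T\le M/2$, the walk spends all $T$ steps at the heavy node with probability at least $1/4$, and then $|x^T|\ge|x^0|/2$. Entrapment thus delays a fixed-time output, and the counter avoids this delay in expectation.
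\end{remark}

\begin{remark}[Scope]
Assumption 2 excludes the unregularized one-sample losses simulated in \cite{liu26}, so our results do not address those experiments. The lower bounds concern the floor of \eqref{eq:sgd} at a given step size, not all algorithms. The network in Theorem~\ref{thm:cluster} is at least exponentially large in $M/\eta$. We show the logarithmic bound to be sharp only when $\eta_U$ is a constant.
\end{remark}

\section{Worst-Case Instances}
Both instances have $L_v\in\{1,M\}$, $\bar L\le2$, and losses
\begin{equation}\label{eq:form}
f_v(x)=L_v\Big(\varphi_v(x)+\frac{\|x\|^2}{2\kappa}-\ip{c_v,x}\Big).
\end{equation}
Here $\kappa\ge4$, $\|c_v\|\le2$ and $\sum_v\pi(v)c_v=0$. Each $\varphi_v$ is nonnegative, convex and $\frac14$-smooth, and $\varphi_v(\lambda x)=\lambda^2\varphi_v(x)$ for $\lambda\ge0$. It follows that $x^*=0$, $\alpha\le\sqrt\kappa$ and $\sigma_*^2\le4M\bar L$, and we take $\mu=1/\kappa$. With $\theta=\gamma\bar L$,
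\begin{equation}\label{eq:amp}
\cA\ge\frac{\eta_U\,\Err}{4\theta M\kappa}.
\end{equation}
One extra coordinate with loss $L_vy^2/2$ would make $L_v$ the exact smoothness constant without affecting these bounds.

In both instances, $\varphi_v$ turns the model toward $c_v$ while hardly shrinking it. The pushes $c_{v_t}$ then add up, although their mean is zero. For an integer $N$, let $\delta$ be a right angle divided by $N$, so that $\delta^2\le2.5/N^2$. We write $a_-=\max\{-a,0\}$.

\subsection{One Heavy Node}\label{sec:isolated}
Take the complete graph on $M+1$ nodes. One node has $L_v=M$ and sign $+$, and the others have $L_v=1$ and sign $-$. Then $\eta_U=\beta=1$. The sign of $v_t$ is a Markov chain that flips with probability $q=1/(M+1)$ from either state.

Let $N=\lfloor\log_2((M+1)/8)\rfloor$ and $\kappa=N/q$. Put $Z_i=(\cos i\delta,\sin i\delta)$ for $0\le i\le N$, and let $\nu_i$ be the unit vector along $Z_i-Z_{i-1}$. Each node uses, according to its sign,
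\[
\varphi_+(x)=\frac18\sum_{i=1}^N2^{-i}\ip{x,\nu_i}_-^2,\qquad\varphi_-(x_1,x_2)=\varphi_+(x_2,x_1),\qquad c_\pm=\pm(-1,1).
\]

\subsection{Clustered Heavy Nodes}\label{sec:cluster}
Let $N=\lfloor M/(128\eta)\rfloor$ and $\kappa=(\theta N)^2$.

\textit{Expanders.} For each prime $p\equiv1\pmod4$, there are $(p+1)$-regular bipartite graphs of arbitrarily large girth whose second largest adjacency eigenvalue is at most $2\sqrt p$ \cite{lps}. Given a large integer $r$, choose such a prime with $r\le p+1\le1.1r$, and delete $p+1-r$ disjoint perfect matchings. This moves each eigenvalue by at most $0.1r$. So for all large $r$ there are $r$-regular bipartite graphs of arbitrarily large girth with second eigenvalue at most $r/2$.

\textit{Network.} Fix a large integer $\Delta_o\ge128N^2$ and let $\Delta_i=\lceil\Delta_o/\eta\rceil$. Take two graphs as above, both of girth greater than $4N+1$: a graph $X$ of degree $\Delta_i$, and a graph $Y$ of degree $\Delta_o|X|$ with $|Y|\ge144M$.

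As in the replacement product \cite{rvw}, replace each vertex of $Y$ by a copy of $X$, called a \emph{cell}. Give $\Delta_o$ of that vertex's edges to each node of the cell, and call these edges \emph{outer}. With self-loops added, the network has degree $\Delta=\Delta_i+\Delta_o+1$, and
\[
\eta/2\le\Delta_o/\Delta\le\eta,\qquad\Delta_i/\Delta\ge1/2 .
\]
Choose $H=\lfloor|Y|/M\rfloor\ge144$ cells on one side of $Y$ to be heavy. Set $L_v=M$ on them and $L_v=1$ elsewhere. No edge joins two heavy cells, $\bar L\le2$, and the heavy nodes have $\pi$-mass at least $1/3$.

Ignore self-loops and contract a cell $C$ to a point. A cycle in the resulting graph either lies in one cell, or its outer edges form a closed trail in $Y$. So its length exceeds $4N+1$, and the ball of radius $2N$ around $C$ is a tree. In particular, a node $v$ with $1\le\dist(v,C)\le2N$ has exactly one neighbor closer to $C$, and its other neighbors are farther.

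\textit{Losses.} The model has one coordinate for each cell $C$, with basis vector $\be_C$. For $\dist(v,C)\le N$, put $Z(C,v)=\be_C$. For $\dist(v,C)=N+j$ with $1\le j\le N$, consider the shortest path from $C$ to $v$. Let $C'=\mathrm{next}(C,v)$ be the cell of its node at distance $N$ from $C$, and put
\begin{align*}
Z(C,v)&=\cos(j\delta)\,\be_C+\sin(j\delta)\,\be_{C'},\\
\nu(C,v)&=Z(C,v)-\cos((j-1)\delta)\,\be_C-\sin((j-1)\delta)\,\be_{C'}.
\end{align*}
Note that $C'\ne C$, $\dist(v,C')\le N$ and $\|\nu(C,v)\|\le\delta$. Define
\[
\mathcal K_v=\{x:\ip{x,\nu(C,v)}\ge0\text{ whenever }N<\dist(v,C)\le2N\},\qquad\varphi_v(x)=\tfrac18\dist(x,\mathcal K_v)^2 .
\]
Finally, let $c_v=\be_C-\bar\be$ if $v$ lies in a heavy cell $C$, and $c_v=-\bar\be$ otherwise. Here $\bar\be=\sum_{C\text{ heavy}}\pi(C)\be_C$, so $\sum_v\pi(v)c_v=0$ and $\|\bar\be\|\le H^{-1/2}\le1/12$.

\section{Proofs}
Translate so that $x^*=0$. Except in the proof of Corollary~\ref{cor:complexity}, $(v_t,x^t)$ is the stationary process. Put
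\[
h_v=w(v)B_v,\qquad b(v)=w(v)\nabla f_v(0).
\]
Then $h_v$ is nonnegative, $\bar L$-smooth and $\mu w(v)$-strongly convex, with $h_v(0)=0$. Also $\pi(b)=0$. The update reads
\[
x^1=x^0-\gamma g,\qquad g=F+b(v_0),\qquad F=\nabla h_{v_0}(x^0).
\]
Let $m(v)$, $m^+(v)$, $\bar F(v)$, $\bar g(v)$ and $D_v$ be the conditional expectations of $x^0$, $x^1$, $F$, $g$ and $\ip{F,x^0}$ given $v_0=v$. Let $D=\sum_v\pi(v)D_v$. Strong convexity and cocoercivity give
\begin{equation}\label{eq:D}
\mu\,\Err\le D,\qquad\E\|F\|^2\le\bar LD .
\end{equation}
Given $v_0$, the next node $v_1$ is independent of $x^1$. By stationarity and reversibility, for every continuous $\Phi$,
\begin{equation}\label{eq:adjoint}
\E[\Phi(x^0)\mid v_0=v]=\sum_uP(v,u)\,\E[\Phi(x^1)\mid v_0=u].
\end{equation}
For scalar or vector functions on $V$, the subscripts $\pi$ and $U$ refer to $L^2(\pi)$ and to $L^2$ of the uniform distribution. The Dirichlet form is
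\[
\cE(\psi)=\ip{\psi,(I-P)\psi}_\pi=\tfrac12\sum_{u,v}\pi(v)P(v,u)\|\psi(u)-\psi(v)\|^2 .
\]

\subsection{Intermediate Lemmas}
The first lemma explains why $\eta_U$ can replace the gap of the entrapped walk.

\begin{lem}\label{lem:dual}
Let $P$ be admissible. Then $\eta_P\ge\eta_U/M$. If $\pi(\phi)=0$, then for every $\psi$,
\[
|\ip{\phi,\psi}_\pi|\le\sqrt{\cE(\psi)}\;\min\Big\{\sqrt{\rho/\eta_U}\,\|\phi/w\|_U,\ \|\phi\|_\pi/\sqrt{\eta_P}\Big\}.
\]
\end{lem}
\begin{proof}
Admissibility gives $\pi(v)P(v,u)\ge P_U(v,u)/(n\rho)$ for $u\ne v$. Hence $\Var_U\psi\le\rho\,\cE(\psi)/\eta_U$. Together with $\Var_\pi\psi\le(L_{\max}/\bar L)\Var_U\psi$, this proves the first claim. Next, $\ip{\phi,\psi}_\pi=\ip{\phi/w,\psi}_U$, and adding a constant to $\psi$ does not change this number. Center $\psi$ and apply Cauchy--Schwarz in either inner product.
\end{proof}

The second lemma shows that a node which holds the model for a long time exerts a small average force on it.

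\begin{lem}\label{lem:hold}
For every node $v$, $\ \|\bar g(v)\|\le4\|b(v)\|+4\sqrt{q_v\log(e/q_v)\,D_v/\gamma}$.
\end{lem}
\begin{proof}
Write $q,h,b$ for $q_v,h_v,b(v)$. On $\{v_0=v\}$, let $-J$ be the time at which the current stay at $v$ began. By the Markov property and stationarity,
\[
\Pr(v_0=v,\ J=j,\ x^{-j}\in\cdot\,)=(1-q)^j\Pr(v_{-1}\ne v,\ v_0=v,\ x^0\in\cdot\,).
\]
So, given $v_0=v$, the age $J$ has law $p_j=q(1-q)^j$ and is independent of the arrival model $y^0=x^{-J}$. Moreover $x^0=y^J$, where $y^{j+1}=y^j-\gamma(\nabla h(y^j)+b)$.

Let $a_j=\|\nabla h(y^j)+b\|$. The update is nonexpansive, so $a_j$ is nonincreasing. Smoothness and $\gamma\bar L\le1$ give
\[
h(y^i)-h(y^{i+1})\ge\gamma\big(\tfrac12a_i^2-\|b\|a_i\big).
\]
If $a_k\ge4\|b\|$, the right side is at least $\gamma a_k^2/4$ for every $i\le k$. Summing from $i=j:=\lfloor k/2\rfloor$ to $k$ and using $h\ge0$ gives $h(y^j)\ge(j+1)\gamma a_k^2/4$. In all cases, therefore,
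\[
a_k\le4\|b\|+2\sqrt{\frac{h(y^j)}{\gamma(j+1)}} .
\]
Since $p_{2j}+p_{2j+1}\le2p_j$, Cauchy--Schwarz yields
\[
\sum_kp_ka_k\le4\|b\|+4\Big(\sum_j\frac{p_j}{j+1}\Big)^{1/2}\Big(\frac1\gamma\sum_jp_jh(y^j)\Big)^{1/2}.
\]
Here $\sum_jp_j/(j+1)\le q+q\sum_{j\ge1}(1-q)^j/j=q\log(e/q)$. Convexity gives $h(y)\le\ip{\nabla h(y),y}$. Averaging over $y^0$ and applying Jensen's inequality finishes the proof.
\end{proof}

The third lemma drives both lower bounds. For losses of the form \eqref{eq:form}, the update is
\[
x^{t+1}=x^t-\nabla k_{v_t}(x^t)+\theta c_{v_t},\qquad k_v(x)=\theta\Big(\varphi_v(x)+\frac{\|x\|^2}{2\kappa}\Big).
\]

\begin{lem}\label{lem:track}
Consider losses of the form \eqref{eq:form} with $P=P_{IS}$. Let $(z^t)_{t\ge0}$ be random unit vectors, and put
\[
u_t=\E\big[z^t-z^{t-1}\mid(v_s)_{s\le t},\,(z^s)_{s<t}\big].
\]
Suppose that random numbers $\varepsilon_t\ge0$ satisfy $\ip{x,u_t}_-^2\le\varepsilon_tk_{v_t}(x)$ for all $x$. Suppose also that, for some $\bar\varepsilon,\chi>0$,
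\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\big[\varepsilon_t+2k_{v_t}(z^t)\big]\le\bar\varepsilon,\qquad
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E\ip{c_{v_t},z^t}\ge\chi .
\]
Then
\[
\sqrt\Err\ge\theta\Big(\frac{\chi^2}{8\bar\varepsilon}-\frac5{\eta_{IS}}\Big).
\]
\end{lem}
\begin{proof}
Each $k=k_v$ is nonnegative and $\frac12$-smooth, so $\|\nabla k\|^2\le k$. By convexity, for all $x,y$,
\begin{equation}\label{eq:step}
\|x-\nabla k(x)-y\|^2\le\|x-y\|^2-k(x)+2k(y).
\end{equation}
Fix $\lambda>0$. Take $y=\lambda z^t$ and use $\|a+c\|^2\le\|a\|^2+2\ip{c,a+c}$ to get
\[
\|x^{t+1}-\lambda z^t\|^2\le\|x^t-\lambda z^t\|^2-k_{v_t}(x^t)+2\lambda^2k_{v_t}(z^t)+2\theta\ip{c_{v_t},x^{t+1}-\lambda z^t}.
\]
Let $Q_t=\E\|x^t-\lambda z^{t-1}\|^2$. The $z^t$ are unit vectors and $x^t$ is a function of the past of the walk. Hence
\[
\E\|x^t-\lambda z^t\|^2=Q_t-2\lambda\,\E\ip{x^t,u_t}\le Q_t+\E k_{v_t}(x^t)+\lambda^2\E\varepsilon_t .
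\]
With $\bar r=\E\|x^0\|$, these two bounds give
\[
Q_{t+1}\le Q_t+\lambda^2\E\big[\varepsilon_t+2k_{v_t}(z^t)\big]+4\theta\bar r-2\theta\lambda\,\E\ip{c_{v_t},z^t}.
\]
Averaging over $t$ and using $Q_t\ge0$, we get $4\theta\bar r\ge2\theta\lambda\chi-\lambda^2\bar\varepsilon$. The choice $\lambda=\theta\chi/\bar\varepsilon$ yields $\bar r\ge\theta\chi^2/(4\bar\varepsilon)$.

It remains to compare $\bar r$ with $\Err$. Let $r(v)$ and $r^+(v)$ be the conditional means of $\|x^0\|$ and $\|x^1\|$ given $v_0=v$. Then $r=Pr^+$ by \eqref{eq:adjoint}, and $r^+\le r+2\theta$ by \eqref{eq:step} with $y=0$. So
\[
\cE(r^+)=\ip{r^+,r^+-r}_\pi\le2\theta\bar r .
\]
Since $\pi(w)=1$ and $\Var_\pi w\le\rho-1\le1$, Lemma~\ref{lem:dual} gives
\[
\bar r=\pi(wr^+)+\ip{1-w,r^+}_\pi\le\sqrt\Err+2\theta+\sqrt{2\theta\bar r/\eta_{IS}}\le\sqrt\Err+2\theta+\frac{\bar r}2+\frac\theta{\eta_{IS}} .
\]
As $\eta_{IS}\le2$, we get $\bar r\le2\sqrt\Err+10\theta/\eta_{IS}$, and the claim follows.
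\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Put
\[
s=\rho\gamma\sigma_*^2/\eta_U,\qquad S=D+\gamma\|b\|_\pi^2,\qquad R=\sqrt{\cE(m^+)/\gamma}.
\]
By \eqref{eq:D}, it suffices to bound $S$ by $4s$ times each entry of the minimum.

Equation \eqref{eq:adjoint} gives $m=Pm^+$, so $(I-P)m^+=m^+-m=-\gamma\bar g$. Hence $\pi(\bar g)=\pi(\bar F)=0$ and
\begin{equation}\label{eq:first}
R^2=-\ip{m^+,\bar g}_\pi .
\end{equation}
The identity $\E\|x^1\|^2=\E\|x^0\|^2$ gives
\begin{equation}\label{eq:second}
-\ip{b,m}_\pi=D-\tfrac\gamma2\E\|g\|^2 .
\end{equation}
Substitute $m=m^+ +\gamma\bar g$, expand $g=F+b$, and use \eqref{eq:D}:
\[
-\ip{b,m^+}_\pi=D-\tfrac\gamma2\E\|F\|^2+\tfrac\gamma2\|b\|_\pi^2\ge S/2 .
\]
Since $\|b/w\|_U=\sigma_*$, Lemma~\ref{lem:dual} gives $|\ip{b,m^+}_\pi|\le\sqrt s\,R$. Thus
\begin{equation}\label{eq:SR}
S\le2\sqrt s\,R .
\end{equation}
We now bound $R$ in three ways.

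\textit{Asymmetry.} On $\{v_0=v\}$, convexity and the definition of $\alpha$ give
\[
h_v(x^0)+\ip{F,-m(v)/\alpha-x^0}\le h_v(-m(v)/\alpha)\le h_v(m(v)).
\]
By Jensen's inequality, $h_v(m(v))\le\E[h_v(x^0)\mid v_0=v]$. Taking conditional expectations therefore gives $-\ip{\bar F(v),m(v)}\le\alpha D_v$. By \eqref{eq:first} and \eqref{eq:second},
\[
R^2=-\ip{m,\bar F}_\pi-\ip{m,b}_\pi+\gamma\|\bar g\|_\pi^2\le(\alpha+1)D+\tfrac\gamma2\E\|g\|^2\le(\alpha+2)S .
\]
The last step uses $\frac12\E\|g\|^2\le\bar LD+\|b\|_\pi^2$. With \eqref{eq:SR}, we get $S\le4(2+\alpha)s$.

\textit{Holding.} The function $q\log(e/q)$ increases on $(0,1]$, and $q_v\le\min\{1,\beta L_{\min}/L_v\}$. Hence
\[
(L_v/L_{\min})\,q_v\log(e/q_v)\le\beta\log(eM).
\]
Also $1/(nw(v)^2)=\pi(v)L_v/(\rho L_{\min})$. So Lemma~\ref{lem:hold} gives
\[
\|\bar g/w\|_U\le4\sigma_*+4\sqrt{\beta\log(eM)D/(\rho\gamma)} .
\]
Applying Lemma~\ref{lem:dual} to \eqref{eq:first}, we get $R\le4\sqrt s+\sqrt{16\beta\log(eM)S/\eta_U}$.

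\textit{Spectral gap.} Split $\bar g=b+\bar F$ in \eqref{eq:first}. Apply the first bound of Lemma~\ref{lem:dual} to $b$ and the second to $\bar F$. With \eqref{eq:D}, this gives $R\le\sqrt s+\sqrt{\gamma\bar LS/\eta_P}$.

The last two bounds have the form $R\le a\sqrt s+\sqrt{a'S}$. Then \eqref{eq:SR} gives $S\le2as+S/2+2a's$, that is, $S\le4(a+a')s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:isolated}}
\begin{proof}
Use the instance of Section~\ref{sec:isolated}, with $\theta=1$. Start from $z^0=Z_0$ and use coins independent of the walk. Suppose that $v_t$ has sign $+$.
\begin{itemize}
\item If $z^{t-1}=Z_{i-1}$ with $i\le N$, move to $z^t=Z_i$ with probability $p_t=2^{-i}$, and stay otherwise.
\item If $z^{t-1}$ is the target $Z_N$, stay and put $p_t=0$.
\end{itemize}
For sign $-$, use the mirror rule, whose target is $Z_0$.

In the first case $u_t=2^{-i}(Z_i-Z_{i-1})$, so $\varepsilon_t=8\delta^2p_t$ is valid in Lemma~\ref{lem:track}. Since $\ip{Z_l,\nu_j}=\sin((l-j+\frac12)\delta)$ and $z^t\in\{Z_{i-1},Z_i\}$,
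\[
\varphi_+(z^t)\le\frac{\delta^2}8\sum_{j\ge i}2^{-j}(j-i+1)^2=\frac32\delta^2p_t .
\]
At the target, $u_t$ and $\varphi_+(z^t)$ both vanish. By symmetry, in all cases
\[
\varepsilon_t+2k_{v_t}(z^t)\le11\delta^2p_t+1/\kappa .
\]
The interval $[1,T]$ contains at most $1+qT$ runs of constant sign in expectation. In each run, $z^t$ moves at most $N$ times. So $\sum_{t\le T}\E p_t\le N(1+qT)$, and we may take $\bar\varepsilon=29q/N=29/\kappa$.

Given the walk, the expected time spent away from the target in one run is at most $\sum_{i\le N}2^i<2^{N+1}$. The long-run fraction of such times is thus at most $2^{N+1}q\le1/4$. The inner product $\ip{c_{v_t},z^t}$ equals $1$ at the target and is at least $-1$ elsewhere. So we may take $\chi=1/2$.

Since $\eta_{IS}\ge1/M$, Lemma~\ref{lem:track} gives $\sqrt\Err\ge\kappa/928-5M$. As $\kappa=N(M+1)$, this is $\Omega(\kappa)$ for large $M$. By \eqref{eq:amp}, $\cA=\Omega(\kappa/M)=\Omega(\log M)$.
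\end{proof}

\subsection{Proof of Theorem~\ref{thm:cluster}}
\begin{proof}
Use the instance of Section~\ref{sec:cluster}. For large $C_0$ we have $N\asymp M/\eta$ and $\kappa\ge4$. Also $\alpha\le\sqrt\kappa\le\theta M/\eta$.

\textit{Spectral gaps.} For $\psi:V\to\R$, let $\bar\psi$ be its cellwise average. Let $\Sigma_i$ and $\Sigma_o$ be the sums of $(\psi(u)-\psi(v))^2$ over the inner and the outer edges. Expansion of $X$ gives $\sum_v(\psi-\bar\psi)^2\le2\Sigma_i/\Delta_i$. Expansion of $Y$ and $\Delta_i\ge2\Delta_o$ give
\[
\frac{\Delta_o}2\,n\Var_U\bar\psi\le\sum_{uv\text{ outer}}(\bar\psi(u)-\bar\psi(v))^2\le3\Sigma_o+3\Delta_o\sum_v(\psi-\bar\psi)^2\le3(\Sigma_o+\Sigma_i).
\]
So $n\Var_U\psi\le7(\Sigma_o+\Sigma_i)/\Delta_o$, which means $\eta_U\ge\Delta_o/(7\Delta)\ge\eta/14$. Lemma~\ref{lem:dual} gives $\eta_{IS}\ge\eta/(14M)$. The indicator of one heavy cell, used as a test function, gives $\eta_U\le2\eta$ and $\eta_{IS}\le2\eta/M$.

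\textit{The comparator.} We maintain an \emph{anchor} cell $A_t$. Let $A_0$ be the cell of $v_0$, and let $z^0=\be_{A_0}$. For $t\ge1$, put $z^t=Z(A_{t-1},v_t)$. If $\dist(v_t,A_{t-1})=2N$, set $A_t=\mathrm{next}(A_{t-1},v_t)$. Otherwise keep the anchor.

At a change of anchor, $z^t=\be_{A_t}$ and $\dist(v_t,A_t)\le N$. So at all times $\dist(v_t,A_t)<2N$ and $z^t=Z(A_t,v_t)$. Since $z^t$ is determined by $v_0,\dots,v_t$, we have $u_t=z^t-z^{t-1}$.

\textit{Its cost.} We claim that $Z(A,v)\in\mathcal K_v$ whenever it is defined. Consider a constraint vector $\nu(C,v)$. Its only negative coordinate is at $C$, and $\dist(v,C)>N$.
\begin{itemize}
\item If $A\ne C$, the nonnegative vector $Z(A,v)$ is supported on $A$ and on a cell within distance $N$ of $v$. It vanishes at $C$, so the inner product is nonnegative.
\item If $A=C$, the inner product is $1-\cos\delta\ge0$.
\end{itemize}
This proves the claim, and so $2k_{v_t}(z^t)=\theta/\kappa$.

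Call a step \emph{inward} if it decreases the distance to the current anchor. Given the past, this has probability at most $1/\Delta$. On any other step, $u_t$ is either $0$ or $\nu(A_{t-1},v_t)$. Then $\ip{x,u_t}_-\le\delta\dist(x,\mathcal K_{v_t})$, so $\varepsilon_t=8\delta^2/\theta$ is valid. On an inward step we still have $\|u_t\|\le\delta$, so $\varepsilon_t=2\kappa\delta^2/\theta$ is valid. Since $\Delta\ge\kappa$, we may take
\[
\bar\varepsilon=\frac{10\delta^2}\theta+\frac\theta\kappa\le\frac{26\,\theta}\kappa .
\]

\textit{Its alignment.} Suppose that $v_s$ lies in a heavy cell $C$, and consider the next $16N$ steps. While the walk is in $C$, a step leaves $C$ or is inward with probability at most $\eta/M+1/\Delta\le1/(64N)$. So with probability at least $3/4$, neither happens.

Each step proposes an inner edge with probability $\Delta_i/\Delta\ge1/2$, independently of the past, and these proposals are always accepted. By Chebyshev's inequality, at least $4N$ of them occur with probability at least $3/4$. Both events thus hold with probability at least $1/2$.

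On their intersection, each move increases the distance to the anchor by one, as long as the anchor is not $C$. If the anchor at time $s$ is not $C$, it therefore changes within $2N$ moves. If the new anchor is still not $C$, the walk is at distance at most $N$ from it. It then passes outward through distance $N$ to distance $2N$, within $2N$ further moves and inside $C$. So the following anchor is $C$. Once the anchor is $C$, it stays $C$. Hence $z^{s+16N}=\be_C$.

The heavy nodes have mass at least $1/3$, and $z^t$ has nonnegative coordinates. For $t\ge16N$ it follows that
\[
\E\ip{c_{v_t},z^t}\ge\frac16-\|\bar\be\|\ge\frac1{12}=:\chi .
\]

\textit{The floor.} Lemma~\ref{lem:track} now gives
\[
\sqrt\Err\ge\frac\kappa{8\cdot144\cdot26}-\frac{70\,\theta M}\eta .
\]
Since $\kappa\asymp(\theta M/\eta)^2$, this is $\Omega(\kappa)$ when $C_0$ is large. By \eqref{eq:amp}, $\cA=\Omega(\eta\kappa/(\theta M))=\Omega(\theta M/\eta)$.
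\end{proof}

\subsection{Proof of Corollary~\ref{cor:complexity}}
\begin{proof}
Write $\tilde x^t$ for the stationary solution. Given the two-sided stationary walk, draw independent marks $\xi_t\sim\mathsf{Bern}(p_t)$, where $p_t=L_{\min}/L_{v_t}$. Then $\Pr(\xi_0=1)=1/\rho$.

Condition on $\xi_0=1$. This makes $v_0$ uniform, so the future of the walk and its marks are those of the algorithm. The conditioned process is invariant under the shift to the next mark, and by Kac's formula \cite{kac} the mean time between marks is $\rho$. Hence $\E\tau=\rho K$ and
\[
\E\|\tilde x^\tau\|^2=\E\|\tilde x^0\|^2=\Err .
\]

Let $\zeta=\gamma\mu\rho\le1$, so that $\gamma\mu w(v_t)=\zeta p_t$. Running $x^t$ and $\tilde x^t$ along the same walk, contraction gives
\[
\|x^\tau-\tilde x^\tau\|^2\le e\cdot\exp\Big(-\zeta\sum_{t=1}^\tau p_t\Big)\|x^0-\tilde x^0\|^2 .
\]
The product $\prod_{s=1}^te^{-\zeta p_s}(1+\zeta)^{\xi_s}$ is a nonnegative supermartingale. Given the past up to time $0$, the exponential above therefore has mean at most $(1+\zeta)^{-K}\le e^{-\gamma\mu T/2}$. By Minkowski's inequality,
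\[
\sqrt{\E\|x^\tau\|^2}\le\sqrt e\,e^{-\gamma\mu T/4}\|x^0\|+(1+\sqrt e)\sqrt\Err ,
\]
and squaring gives \eqref{eq:finite}.

Finally, take the largest $\gamma\le1/\bar L$ for which the right side of \eqref{eq:main} is at most $\epsilon/30$. Then $1/(\gamma\mu)$ is at most a constant times the square bracket in the corollary. Take the least $K\ge1$ with $6e^{-\gamma\mu T/2}\|x^0\|^2\le\epsilon/2$. Rounding $K$ adds at most $\rho\le\bar L/\mu$ to $T$.
\end{proof}

\end{document}
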